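\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Optimal Code Length for the Complete--$S$ PICOD Problem with Many Requests and Outage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Index CODing with $t$ requests, or PICOD$(t)$, each user knows some of $m$ messages and wants any $t$ of the others. The complete--$S$ problem has one user for every side information set whose size lies in $S$. When all users must be served, the optimal code length is known only for special sets $S$. This paper allows a fraction $\eps\in(0,1)$ of the users of each size to be left in outage, and treats every $S$. Let $r_1<\dots<r_J$ be the numbers $m-s$ for $s\in S$, and let $r_0=0$. For fixed $\eps$ and $t\to\infty$, the optimal length is shown to be $(1+o(1))\,t\sum_j(1-r_{j-1}/r_j)$, uniformly in $m$, $S$ and the message size. When $J$ is fixed and the ratios $r_{j-1}/r_j$, $r_j/m$ and $t/r_j$ converge to limits below one, we also determine the exact coefficient of $\sqrt t$. It is a sum of $J$ explicit Gaussian terms. For $S=\{s\}$ it is the limit of $2Q^{-1}(\eps/2)\sqrt{\frac sm(1-\frac t{m-s})}$, where $Q$ is the Gaussian tail function. Linear codes attain both terms. The converses hold for all codes, even if the indices of the decoded messages depend on the message values. The main step shows that, under the conditions of the second-order result, every nearly optimal code behaves like a linear code with one block of messages for each element of $S$.
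\end{abstract}

\section{Introduction}
\label{sec:intro}

Index coding~\cite{ic} asks how short a noiseless broadcast can be if each user, helped by the messages it already has, must recover a prescribed new message. In Pliable Index CODing (PICOD)~\cite{bf} nothing is prescribed, and a user of a PICOD$(t)$ system accepts any $t$ new messages. An important case is that of an \emph{oblivious} server, which knows only that the number of messages held by each user lies in a set $S$. Such a server must plan for every side information set of these sizes. This is the complete--$S$ problem.

Serving all of these potential users is expensive. With $m$ messages and $S=\{s\}$ it takes $\min\{s+t,m-s\}$ transmissions, which can be far more than the $t$ messages a user wants. It is then natural to fix a probability $\eps$ with which a user may go unserved, and to ask for the optimal length and for the exact price of obliviousness. These are the questions studied here.

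\paragraph*{\bf Past Work on PICOD}
Brahma and Fragouli~\cite{bf} introduced the oblivious problem. They found the best linear codes that serve all users when $S$ is an interval, and they gave codes that serve a prescribed fraction of the users. Liu and Tuninetti proved that, for $S=[s_{\min}:s_{\max}]$, no code of any kind serves all users with fewer than $\min\{s_{\max}+t,m-s_{\min}\}$ transmissions. They did so for $t=1$ in~\cite{lt18}, which is our starting point, and for all $t$ in~\cite{lt20}, where some other sets $S$ are also solved. Their tool is the decoding chain, in which one user imitates a sequence of better informed users. Ong et al.~\cite{ovsk} extend this tool to asymmetric systems and survey the solved complete--$S$ cases. For an arbitrary system with $n$ users, $O(t\log n+\log^2n)$ transmissions suffice~\cite{sf}. Decoders that choose their desired messages according to the message values are called very pliable, and they can shorten the code~\cite{vp}.

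\paragraph*{\bf Past Work on Coding with Side Information}
Suppose that the message size and $|S|$ are fixed and that $t$ is proportional to $m$. Our problem is then a fixed-weight analogue of the Heegard--Berger problem~\cite{hb} with erased side information, and our first-order term is the one that~\cite{hb} predicts. Second-order achievability bounds for memoryless problems of this kind are in~\cite{wkt,lili}. The closest second-order converse is Zhou's recent one for the discrete Wyner--Ziv problem~\cite{zhou}, which has one decoder and a fixed memoryless source. Here the alphabet may vary arbitrarily, $t/m$ may vanish, and there are several classes of decoders. For the related task of finding $t$ positions in which two strings differ, order-optimal communication bounds are in~\cite{ur}.

\paragraph*{\bf Contributions}
We fix an outage level $\eps\in(0,1)$ and prove two results. Theorem~\ref{thm:first} gives the optimal length for every $S$, up to a factor that tends to one as $t\to\infty$. Theorem~\ref{thm:second}, the main result, gives the exact term of order $\sqrt t$. It assumes that $|S|$ is fixed and that the numbers $m-s$, $s\in S$, are separated by constant factors from each other, from $t$ and from $m$. Both theorems hold for every message size and for very pliable decoders, and linear codes are optimal to the stated precision.

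The codes are layered in the manner of priority encoding transmission~\cite{pet}. For the converse we replace the chains of~\cite{lt18} by a uniformly random chain of users. We condition on successful decoding, as in change-of-measure converses~\cite{tw}. The mean information revealed along the chain then obeys the area theorem for erasures~\cite{area}. The new step concerns the fluctuations around this mean. Near equality in the area bound forces the posterior of a message to be stable under extra side information, an idea familiar from the pinning lemma~\cite{pin}. We deduce that the user's information essentially counts its missing messages in one set, which is common to all users with that amount of side information. The optimization over all codes is thereby reduced to a central limit theorem.

\paragraph*{\bf Paper Organization}
The model is in Section~\ref{sec:model}. Section~\ref{sec:result} states the theorems and derives them from five claims, which are proved in the Appendix. Section~\ref{sec:conclusion} lists what is left open.

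\section{System Model}
\label{sec:model}

\paragraph*{\bf Notation}
We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. For $R\subseteq[m]$, the complement is $R^c$ and the subvector of $w$ indexed by $R$ is $w_R$. The function $Q$ is the standard Gaussian tail, and $h_2$ is the binary entropy in bits. We write $\E[X;E]$ for $\E[X\one_E]$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. A relation holds \emph{on $E$} if it holds after both sides are multiplied by $\one_E$.

\paragraph*{\bf System Model}
The server has $m$ independent uniform messages of $k\ge1$ bits, viewed as a vector $w\in\mathbb F_q^m$ with $q=2^k$. Entropies and $\log$ are to base $q$. Let $S\subseteq[0:m-t]$ be nonempty. There is one user for each $A\subseteq[m]$ with $|A|\in S$. It knows $w_A$, and we identify it with its \emph{request set} $R=A^c$. Write
\[
\{m-s:s\in S\}=\{r_1<\dots<r_J\},\qquad r_0=0,\qquad r_{J+1}=\infty .
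\]
\emph{Layer $j$} consists of the users with $|R|=r_j$.

A code of length $\ell$ has an encoder $\mathsf{ENC}(w)$ that takes at most $q^\ell$ values. From $\mathsf{ENC}(w)$ and $w_{R^c}$, user $R$ computes a set $K\subseteq R$ of size $t$ and an estimate of $w_K$. The user is \emph{served} if the whole estimate is correct. The set $K$ may depend on everything the user sees.

Fix $\eps\in(0,1)$ and $\gamma\in(0,1]$. A vector $w$ is \emph{good} if, in every layer, at least a fraction $1-\eps$ of the users are served. A code is \emph{valid} if at least a fraction $\gamma$ of all vectors are good. The least length of a valid code is denoted by $\ell^*_\eps$. The value of $\gamma$ will affect only error terms. In our constructions every $w$ is good, and each user outside a fixed outage set always decodes the same indices.

\section{Main Result}
\label{sec:result}

Define
\begin{equation}\label{eq:Phi}
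\Phi(S)=\sum_{j=1}^J\Big(1-\frac{r_{j-1}}{r_j}\Big)=\sum_{j=1}^J\Big(1-\frac{r_j}{r_{j+1}}\Big)\ge1 .
\end{equation}
This is the area of the union of the rectangles $[0,r_j]\times[0,1/r_j]$, $j\in[J]$.

\begin{thm}\label{thm:first}
Let $\Lambda=\ln(3t/\eps)$. For all $m,k,t$ and $S$,
\begin{equation}\label{eq:first}
\big(t-C_1t^{3/4}\big)\Phi(S)\le\ell^*_\eps\le\big(t+C_2(t^{2/3}\Lambda^{1/3}+\Lambda)\big)\Phi(S),
\end{equation}
where $C_1$ depends only on $(\eps,\gamma)$ and $C_2$ is an absolute constant. The upper bound is achieved by linear codes. If $\eps<1/2$, then also
\begin{equation}\label{eq:fano}
\ell^*_\eps\ge(1-h_2(\eps))\,t\,\Phi(S)-\log_2(1/\gamma).
\end{equation}
\end{thm}

For the second-order term, consider a sequence of problems with $t\to\infty$ and with $J,\eps,\gamma$ fixed. The message size $k$ may vary arbitrarily. Assume that the following limits exist and satisfy the stated inequalities for all $j\in[J]$:
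\begin{equation}\label{eq:regime}
\alpha_j=\lim\Big(1-\frac{r_{j-1}}{r_j}\Big)>0,\qquad p_j=\lim\Big(1-\frac{r_j}m\Big)>0,\qquad \tau_j=\lim\frac t{r_j}<1 .
\end{equation}
Put $\beta_j=\alpha_{j+1}$ for $j<J$, and $\beta_J=1$. Let $(Z_j,Y_j)$ be a centered Gaussian pair with covariance matrix
\begin{equation}\label{eq:cov}
p_j\begin{pmatrix}1-\tau_j&\beta_j(1-\tau_j)\\ \beta_j(1-\tau_j)&\beta_j(1-\beta_j\tau_j)\end{pmatrix},
\end{equation}
and set
\begin{equation}\label{eq:psi}
\psi_j=\inf\big\{\alpha_jx+y:\ \Pr[Z_j\ge-x,\ Y_j\le y]\ge1-\eps\big\}.
\end{equation}
The constraint bounds both $x$ and $y$ from below, so $\psi_j$ is finite.

\begin{thm}\label{thm:second}
For fixed $J,\eps,\gamma$ and $t\to\infty$, under~\eqref{eq:regime},
\begin{equation}\label{eq:second}
\ell^*_\eps=t\,\Phi(S)+\sqrt t\,\sum_{j=1}^J\psi_j+o(\sqrt t),
\end{equation}
and this length is achieved by linear codes.
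\end{thm}

\begin{remark}
For $S=\{s\}$ we have $Z_1=Y_1$, and $\psi_1$ is the length of the shortest interval that contains $Z_1$ with probability $1-\eps$. Hence
\[
\ell^*_\eps=t+2Q^{-1}(\eps/2)\sqrt{p_1(1-\tau_1)\,t}+o(\sqrt t).
\]
The second term is positive for every $\eps<1$. In the critical case $m=2s+t$ of~\cite{lt18,lt20}, serving all users takes $s+t$ transmissions. If $t\to\infty$ and $t=o(s)$, serving a fraction $1-\eps$ of them takes $t+Q^{-1}(\eps/2)\sqrt{2t}+o(\sqrt t)$.\hfill$\square$
\end{remark}

\begin{remark}
For $S=[s_{\min}:s_{\max}]$, \eqref{eq:Phi} is one plus a harmonic sum, and Theorem~\ref{thm:first} gives, as $t\to\infty$,
\[
\ell^*_\eps=(1+o(1))\,t\Big(1+\ln\frac{m-s_{\min}}{m-s_{\max}}\Big).
\]
For $\gamma=1$ and $\eps<1/2$, Theorem~\ref{thm:first} also determines $\ell^*_\eps$ for every $S$ and every $t$, including $t=1$, up to a factor that depends only on $\eps$.\hfill$\square$
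\end{remark}

Section~\ref{sub:ach} constructs the codes. Sections~\ref{sub:chain} and~\ref{sub:conc} develop the tools for the converses, which are completed in Sections~\ref{sub:conv1} and~\ref{sub:conv2}.

\subsection{Achievability}
\label{sub:ach}

A \emph{layered code} is specified by integers $m\ge n_1\ge\dots\ge n_H\ge n_{H+1}=0$, budgets $e_1,\dots,e_H$ and a slack $a$. For each block $B_h=[n_{h+1}+1:n_h]$, the server sends $e_h+a$ linear combinations of $w_{B_h}$.

In a uniformly random matrix with $e_h+a$ rows, any given $\min\{e_h,|B_h|\}$ columns are dependent with probability at most $q^{-a}\le2^{-a}$. So we can fix a matrix in which at most a fraction $2^{-a}$ of the column sets of this size are dependent. The same then holds for every smaller size. Let $R$ be a uniform user in any layer. Given its size, $R\cap B_h$ is a uniform subset of $B_h$. Therefore
\begin{equation}\label{eq:block}
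\Pr\big[\,|R\cap B_h|\le e_h\text{ and the user cannot solve for }w_{R\cap B_h}\big]\le2^{-a}.
\end{equation}

\subsubsection{The upper bound in Theorem~\ref{thm:first}}
Put
\[
t'=\max\{t,3840\Lambda\},\qquad\xi=(60\Lambda/t')^{1/3}\le1/4,\qquad u=t'/(1-2\xi),
\]
so that $u\xi^3\ge60\Lambda$. Round each $r_j$ up to a power of $1+\xi$, and let $\bar r_1<\dots<\bar r_H$ be the distinct results. Put $\bar\beta_h=1-\bar r_h/\bar r_{h+1}\ge\xi/2$, with $\bar r_{H+1}=\infty$. The description of $\Phi$ as an area gives $\sum_h\bar\beta_h\le(1+\xi)\Phi(S)$. Choose
\[
n_h=\min\{m,\lceil um/\bar r_h\rceil\},\qquad e_h=\lceil(1+\xi)(u\bar\beta_h+1)\rceil,\qquad a=\lceil u\xi^3\rceil .
\]
Then $e_h+a\le(1+\xi)u\bar\beta_h+5u\xi^3\le(1+4\xi)u\bar\beta_h$. The total length is at most $(1+O(\xi))t'\Phi(S)$, as required in~\eqref{eq:first}.

Let $R$ be a uniform user whose size $r$ was rounded to $\bar r_h$. We use the Chernoff bounds, which hold for sampling without replacement~\cite{hoeffding}. If $n_h=m$, then $|R\cap[n_h]|=r\ge t$. Otherwise this count has mean at least $u/(1+\xi)$, so it falls below $(1-2\xi)u\ge t$ with probability at most $e^{-10\Lambda}$.

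It remains to decode the blocks $B_g$ with $g\ge h$. Since $n_g\le2um/\bar r_g$, the set $R$ meets the union of the blocks with $\bar r_g>4ur/\eps$ with probability at most $\eps/2$. The number of other blocks is at most $1+2\xi^{-1}\ln(4u/\eps)\le97t\Lambda$. For each of them $\E|R\cap B_g|\le u\bar\beta_g+1$, so by~\eqref{eq:block} decoding fails with probability at most $e^{-u\xi^3/6}+2^{-a}\le2e^{-10\Lambda}$. The outage is thus at most $\eps/2+195t\Lambda e^{-10\Lambda}\le\eps$.

\subsubsection{The upper bound in Theorem~\ref{thm:second}}
Let $F_1\supseteq\dots\supseteq F_J\supseteq F_{J+1}=\emptyset$ be fixed subsets of $[m]$ with $|F_j|=(1+o(1))tm/r_j$. For a uniform user $R$ in layer $j$, put
\begin{equation}\label{eq:NM}
N_j=|R\cap F_j|,\qquad M_j=|R\cap(F_j\setminus F_{j+1})|.
\end{equation}
For any sets $B,B'$, the covariance of $|R\cap B|$ and $|R\cap B'|$ is
\[
\frac{r_j(m-r_j)}{m(m-1)}\Big(|B\cap B'|-\frac{|B||B'|}m\Big).
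\]
A sum of uniformly bounded values sampled without replacement is asymptotically normal whenever its variance diverges~\cite{hajek}. Applying this to linear combinations of $N_j$ and $M_j$ gives
\begin{equation}\label{eq:clt}
t^{-1/2}\big(N_j-\E N_j,\ M_j-\E M_j\big)\Longrightarrow(Z_j,Y_j).
\end{equation}
The limit has continuous marginals, so the probabilities of quadrants converge uniformly.

For each $j$, take a feasible pair in~\eqref{eq:psi} and increase both coordinates slightly. The resulting pair $(x_j,y_j)$ satisfies the constraint strictly. Use the layered code with $H=J$, $a=\lceil t^{1/4}\rceil$ and
\[
n_j=\big\lfloor(t+x_j\sqrt t)\,m/r_j\big\rfloor,\qquad e_j=\big\lceil r_j|B_j|/m+y_j\sqrt t\,\big\rceil .
\]
By~\eqref{eq:regime}, we have $m\ge n_1>\dots>n_J$ for large $t$. Apply~\eqref{eq:clt} with $F_j=[n_j]$. In layer $j$, the event $\{N_j\ge t,\ M_j\le e_j\}$ has limiting probability greater than $1-\eps$. For $g>j$, the mean of $|R\cap B_g|$ is below $e_g$ by a quantity of order $t$, so $|R\cap B_g|\le e_g$ with probability $1-o(1)$. By~\eqref{eq:block}, the code is valid for large $t$. Summation by parts shows that its length is
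\[
\sum_j\frac{n_j(r_j-r_{j-1})}m+\sqrt t\sum_jy_j+o(\sqrt t)=t\Phi(S)+\sqrt t\sum_j(\alpha_jx_j+y_j)+o(\sqrt t).
\]
Each $\alpha_jx_j+y_j$ can be taken arbitrarily close to $\psi_j$.

\subsection{Converse Main Ingredient~1: Random Decoding Chain}
\label{sub:chain}

Fix a valid code of length $\ell$. There is a set $\mathcal C$ of at least $\gamma q^{m-\ell}$ good vectors that share one codeword. From now on, $W$ is uniform on $\mathcal C$, and
\begin{equation}\label{eq:L}
L:=m-\log|\mathcal C|\le\ell+\log_2(1/\gamma).
\end{equation}
It suffices to bound $L$ from below.

Let $v_1,\dots,v_m$ be a uniform ordering of $[m]$, independent of $W$, and let $R_i=\{v_1,\dots,v_i\}$. Then $R_{r_j}$ is a uniform user in layer $j$. Let $K_j$ be its output set, and let $E_j$ be the event that it is served. Since all vectors in $\mathcal C$ are good,
\begin{equation}\label{eq:succ}
\Pr[E_j\mid W]\ge1-\eps .
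\end{equation}
Given $W$ and $R_{r_j}$, both $K_j$ and $E_j$ are determined, and the ordering within $R_{r_j}$ is still uniform.

Let $P(W_T\mid W_A)$ denote the conditional probability mass function of $W_T$ given $W_A$, evaluated at $W$. For $v\in R\subseteq[m]$ define
\[
\rho(R)=|R|+\log P(W_R\mid W_{R^c}),\qquad \delta_v(R)=1+\log P(W_v\mid W_{R^c})\le1 .
\]
These measure what a user with request set $R$ has learned about $W_R$ and about $W_v$. The chain rule gives $\delta_v(R)=\rho(R)-\rho(R\setminus\{v\})$. Put
\[
\rho_i=\rho(R_i),\qquad\delta_i=\delta_{v_i}(R_i),\qquad d_i=\E\delta_i,\qquad f_i=\E\rho_i=d_1+\dots+d_i .
\]
Note that $\rho_0=0$ and $\rho_m=L$. Also, $1-d_i$ is the average of $H(W_v\mid W_A)$ over $|A|=m-i$ and $v\notin A$. Since conditioning reduces entropy,
\begin{equation}\label{eq:area}
d_1\ge d_2\ge\dots\ge d_m\ge0,\qquad d_1+\dots+d_m=L .
\end{equation}

A user whose request set is contained in $R_{r_j}$ can imitate user $R_{r_j}$. Parts (b) and (c) below are the form that this observation from~\cite{lt18} takes here.

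\begin{claim}\label{cl:chain}
Let $a\ge0$ and $0\le i\le i'\le m$. Each of the following fails with probability at most $2^{-a}$.
\begin{enumerate}
\item[(a)] $\rho_{i'}\ge\rho_i-a$.
\item[(b)] If $i'\le r_j$ and $E_j$ occurs, then $\rho_{i'}-\rho_i\ge|K_j\cap(R_{i'}\setminus R_i)|-a$.
\item[(c)] If $E_j$ occurs, then $\sum_{h:\,v_h\in K_j}(1-\delta_h)\le a$.
\item[(d)] $\rho(R\cup T)-\rho(R)\ge\rho(R'\cup T)-\rho(R')-a$, where $R\subseteq R'$ and $T\subseteq[m]\setminus R'$ are chosen independently of $W$.
\end{enumerate}
\end{claim}

\subsection{Converse Main Ingredient~2: Concentration along the Chain}
\label{sub:conc}

The constants in the next claim do not depend on $q$. This is why the theorems hold for every message size.

\begin{claim}\label{cl:mom}
Let $X$ have mass function $P$ on $q\ge2$ symbols, and let $\delta=1+\log P(X)$.
\begin{enumerate}
\item[(a)] Every finitely valued random variable $D$ with $\E q^{-D}\le1$ satisfies $\E[D^2;D\le b]\le(3+b)\E D$ for all $b\ge0$.
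\item[(b)] $\E\delta^2\le4\E\delta$ and $\E|\delta|^3\le13\E\delta$.
\item[(c)] Let $\kappa\in(0,1)$, and let $\zeta>0$ be sufficiently small in terms of $\kappa$ alone. With $\pi=\Pr[\delta\ge1-\zeta]$,
\[
\E[\delta^2;\delta<1-\zeta]\le4(\E\delta-\pi)+\kappa\pi .
\]
\end{enumerate}
\end{claim}

Parts (b) and (c) also hold for $\delta_i$. To see this, apply them conditionally on the ordering and on $W_{R_i^c}$, and then average.

\begin{claim}\label{cl:poin}
For every real function $g$ on the subsets of $[m]$ and every $i\in[m]$,
\[
\Var g(R_i)\le2i\,\E\big(g(R_i)-g(R_{i-1})\big)^2 .
\]
\end{claim}

Apply Claim~\ref{cl:poin} to $\rho$ for each value of $W$, and use Claim~\ref{cl:mom}(b). With the convention $id_i=0$ for $i=0$, this gives
\begin{equation}\label{eq:var}
\E\Var(\rho_i\mid W)\le8\,i\,d_i .
\end{equation}
This concentration turns Claim~\ref{cl:chain}(b), which concerns only the served users, into a bound on means. It avoids losing a factor $1-\eps$ in the main term.

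\begin{claim}\label{cl:inc}
For $0\le i<i'\le r_j$,
\[
f_{i'}-f_i\ge t\,\frac{i'-i}{r_j}-\frac3{1-\eps}\Big(\sqrt t+\sqrt{id_i}+\sqrt{i'd_{i'}}\Big).
\]
\end{claim}

\subsection{Converse for Arbitrary $S$}
\label{sub:conv1}

By~\eqref{eq:area}, the region under the nonincreasing staircase $y\mapsto d_{\lceil y\rceil}$, $0<y\le m$, has area $L$. We show that it contains a slightly shrunken copy of each rectangle $[0,r_j]\times[0,t/r_j]$.

For~\eqref{eq:first} we may assume $t\ge2$. Fix $r=r_j$, and let $i=\lceil(1-t^{-1/4})r\rceil\ge1$. Since $r\ge t$, we have $r-i\ge t^{-1/4}r/2$. Suppose that $rd_i<t$. Then $id_i$ and $rd_r$ are also less than $t$. Since $f_r-f_i\le(r-i)d_i$, Claim~\ref{cl:inc} gives
\[
(t-rd_i)\,\frac{r-i}r\le\frac{9\sqrt t}{1-\eps}.
\]
Thus, in all cases, $rd_i\ge t_0:=\max\{0,\ t-18t^{3/4}/(1-\eps)\}$. The region therefore contains the rectangles $(0,(1-t^{-1/4})r_j]\times[0,t_0/r_j]$, and
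\[
L\ge(1-t^{-1/4})\,t_0\,\Phi(S).
\]
With~\eqref{eq:L} and $\Phi(S)\ge1$, this proves the lower bound in~\eqref{eq:first}.

For~\eqref{eq:fano}, condition on $R_r$ and on the value of $W_{R_r^c}$. The quantity $rd_r$ is the mean of the sum, over $v\in R_r$, of one minus the entropy of the posterior of $W_v$. All these terms are nonnegative. For $v\in K_j$, Fano's inequality bounds the entropy by $h_q(z)=(h_2(z)+z\log_2(q-1))/k$, where $z$ is the conditional probability that the estimate of $W_v$ is wrong. The overall average of $z$ is at most $\eps$. The function $h_q$ is concave, and on $[0,1/2]$ it is increasing and at most $h_2$. Hence $rd_r\ge(1-h_2(\eps))t$. The same comparison of areas gives~\eqref{eq:fano}, and Theorem~\ref{thm:first} is proved.

\subsection{Converse for the Second-Order Term}
\label{sub:conv2}

Assume~\eqref{eq:regime} and take optimal codes. By Section~\ref{sub:ach} and~\eqref{eq:L},
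\begin{equation}\label{eq:near}
L\le t\Phi(S)+O(\sqrt t).
\end{equation}
We work slightly inside each interval $[r_{j-1}:r_j]$. Put
\[
b_j=\lceil t^{-1/20}r_j\rceil,\qquad i_j^-=r_{j-1}+2b_j,\qquad i_j^+=r_j-2b_j,\qquad I_j=[i_j^-:i_j^+].
\]
Then $\theta_j:=(i_j^+-i_j^-)/r_j\to\alpha_j$. The next claim is the main step. Throughout $I_j$, a missing message is essentially known if it lies in a certain set $F_j$, and essentially unknown otherwise.

\begin{claim}\label{cl:struct}
Under~\eqref{eq:regime} and~\eqref{eq:near}, there are sets $F_1\supseteq\dots\supseteq F_J\supseteq F_{J+1}=\emptyset$, which are functions of $W$ alone, such that $|F_j|=\lfloor tm/r_j\rfloor$ and
\begin{equation}\label{eq:struct}
\max_{i\in I_j}\ r_j\,\E\big(\delta_i-\one_{F_j}(v_i)\big)^2=o(t)\qquad\text{for all }j\in[J].
\end{equation}
\end{claim}

Define $N_j$ and $M_j$ by~\eqref{eq:NM}, with these sets and with $R=R_{r_j}$. Their conditional law given $W$ does not depend on $W$, and it obeys~\eqref{eq:clt}. Their means are $t+O(1)$ and $t(1-r_j/r_{j+1})+O(1)$. A layered code serves a user when $N_j$ is large enough and $M_j$ is small enough. We show that our arbitrary code needs the same two conditions.

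\subsubsection{The information is a count}
For $i\in I_j$ let $c_i=\E\big[\rho_i-|R_i\cap F_j|\ \big|\ W\big]$. Apply Claim~\ref{cl:poin} to $g(R)=\rho(R)-|R\cap F_j|$ for each value of $W$. By~\eqref{eq:struct},
\begin{equation}\label{eq:lin}
\rho_i=|R_i\cap F_j|+c_i+o_P(\sqrt t)\qquad(i\in I_j).
\end{equation}
The same holds with $R_i$ replaced by any uniform $i$-subset that is independent of $W$.

\subsubsection{Served users decode inside $F_j$}
By Claim~\ref{cl:chain}(c), on $E_j$ all but $O_P(1)$ of the indices $i$ with $v_i\in K_j$ have $\delta_i\ge1/2$. By~\eqref{eq:struct}, only $o_P(t)$ indices $i\in I_j$ have both $\delta_i\ge1/2$ and $v_i\notin F_j$. So, on $E_j$, the set $\{v_i:i\in I_j\}$ contains $o_P(t)$ elements of $K_j\setminus F_j$.

Given $(W,R_{r_j})$, this set is a uniform sample of a fraction $\alpha_j+o(1)$ of $R_{r_j}$. Chebyshev's inequality then gives $|K_j\setminus F_j|=o_P(t)$ on $E_j$. Since $|K_j|=t$ and $N_j=t+O_P(\sqrt t)$, we obtain
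\begin{equation}\label{eq:sym}
|K_j\,\triangle\,(R_{r_j}\cap F_j)|=o_P(t)\quad\text{on }E_j .
\end{equation}

Let $i<i'\le r_j$ and $T=R_{i'}\setminus R_i$. Given $(W,R_{r_j})$, the difference $|T\cap K_j|-|T\cap F_j|$ has mean $(t-N_j)|T|/r_j$. Its variance is at most the left side of~\eqref{eq:sym}. Claim~\ref{cl:chain}(b) therefore yields
\begin{equation}\label{eq:key}
\rho_{i'}-\rho_i\ge|(R_{i'}\setminus R_i)\cap F_j|-\frac{i'-i}{r_j}(N_j-t)-o_P(\sqrt t)\quad\text{on }E_j .
\end{equation}
When $i'-i=2b_j$, the term containing $N_j-t$ is itself $o_P(\sqrt t)$.

\subsubsection{A served user has large $N_j$}
Take $(i,i')=(i_j^-,i_j^+)$ in~\eqref{eq:key}, and use~\eqref{eq:lin} at both ends. This gives
\begin{equation}\label{eq:N}
N_j\ge t-\frac{c_{i_j^+}-c_{i_j^-}}{\theta_j}-o_P(\sqrt t)\quad\text{on }E_j .
\end{equation}

\subsubsection{A served user has small $M_j$}
Take $(i,i')=(i_j^+,r_j)$ in~\eqref{eq:key}, and use~\eqref{eq:lin} at $i_j^+$. This gives
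\begin{equation}\label{eq:low}
\rho_{r_j}\ge|R_{r_j}\cap F_j|+c_{i_j^+}-o_P(\sqrt t)\quad\text{on }E_j .
\end{equation}

We also need an upper bound at the other end of the interval, and it must hold whether or not any user is served. Take $i=i_j^-$ and $i'=i+2b_j$, which both lie in $I_j$ for large $t$. By~\eqref{eq:lin} and~\eqref{eq:key}, we have $c_{i'}-c_i\ge-o_P(\sqrt t)$ on $E_j$. The left side is a function of $W$. By~\eqref{eq:succ}, the bound therefore holds without the restriction to $E_j$.

Now apply Claim~\ref{cl:chain}(d) with $R=R_{r_{j-1}}$, $T=R_i\setminus R$ and $R'=R_{i'}\setminus T$. The sets $R'$ and $R'\cup T$ are uniform, of sizes $i$ and $i'$. By~\eqref{eq:lin},
\[
\rho_i-\rho_{r_{j-1}}\ge|T\cap F_j|+c_{i'}-c_i-o_P(\sqrt t)\ge|T\cap F_j|-o_P(\sqrt t).
\]
Using~\eqref{eq:lin} once more, we get
\begin{equation}\label{eq:up}
\rho_{r_{j-1}}\le|R_{r_{j-1}}\cap F_j|+c_{i_j^-}+o_P(\sqrt t).
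\end{equation}
With the convention $c_{i_{J+1}^-}=L$, this also holds for $j=J+1$, by Claim~\ref{cl:chain}(a) with $i'=m$. Combining~\eqref{eq:low} for $j$ with~\eqref{eq:up} for $j+1$ gives
\begin{equation}\label{eq:M}
M_j\le c_{i_{j+1}^-}-c_{i_j^+}+o_P(\sqrt t)\quad\text{on }E_j .
\end{equation}

\subsubsection{Summing over the layers}
Define the following functions of $W$:
\[
x_j=\frac{c_{i_j^+}-c_{i_j^-}}{\theta_j\sqrt t},\qquad y_j=\frac{c_{i_{j+1}^-}-c_{i_j^+}-t(1-r_j/r_{j+1})}{\sqrt t}.
\]
For $j=1$, \eqref{eq:up} says that $c_{i_1^-}\ge-o_P(\sqrt t)$. The sum below telescopes, so~\eqref{eq:Phi} gives
\begin{equation}\label{eq:sum}
\sum_j(\theta_jx_j+y_j)=\frac{L-c_{i_1^-}-t\Phi(S)}{\sqrt t}\le\frac{L-t\Phi(S)}{\sqrt t}+o_P(1).
\end{equation}

By Markov's inequality, we can choose one value of $W$ for each $t$ with the following two properties. First, \eqref{eq:sum} holds with an error $o(1)$. Second, for every $j$, both~\eqref{eq:N} and~\eqref{eq:M} hold with a deterministic error $o(\sqrt t)$, outside an event of conditional probability $o(1)$. For these values of $W$, \eqref{eq:succ} and~\eqref{eq:clt} give
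\[
\Pr[Z_j\ge-x_j,\ Y_j\le y_j]\ge1-\eps-o(1).
\]
In particular, $x_j$ and $y_j$ are bounded below. Along any subsequence on which $\theta_jx_j+y_j$ is bounded above, both are therefore bounded. Every limit point of $(x_j,y_j)$ is feasible in~\eqref{eq:psi}, by continuity. Hence $\liminf(\theta_jx_j+y_j)\ge\psi_j$. Together with~\eqref{eq:sum} and~\eqref{eq:L}, this proves Theorem~\ref{thm:second}.

\section{Conclusion}
\label{sec:conclusion}

With a fixed outage level and many requests, every complete--$S$ PICOD has optimal length $(1+o(1))t\Phi(S)$. For a fixed number of layers satisfying~\eqref{eq:regime}, the term of order $\sqrt t$ is also determined. Neither nonlinear encoding nor very pliable decoding improves these terms.

Three questions are not settled here. Theorem~\ref{thm:second} does not cover closely spaced layers, and in particular it does not cover intervals $S$ with more than one element. For fixed $t$, our bounds leave at least a constant factor undetermined. Finally, Theorem~\ref{thm:first} shows that the first-order formula persists as $\eps\to0$ while $\ln(1/\eps)=o(t)$. It does not describe the transition from there to the zero-outage lengths of~\cite{lt18,lt20}.

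\appendix

\subsection{Proof of Claim~\ref{cl:chain}}
For any conditional mass function $\widetilde P$ we have $\E[\widetilde P(X\mid Y)/P(X\mid Y)]\le1$. By Markov's inequality,
\begin{equation}\label{eq:lr}
\Pr\big[\log(\widetilde P/P)>a\big]\le q^{-a}\le2^{-a}.
\end{equation}
Condition on the ordering, or on the three sets in part (d). For disjoint $R$ and $T$,
\[
\rho(R\cup T)-\rho(R)=|T|+\log P(W_T\mid W_{(R\cup T)^c}).
\]

For (a) and (b), take $R=R_i$ and $T=R_{i'}\setminus R_i$. Part (a) is~\eqref{eq:lr} with $\widetilde P$ uniform. For (b), recall that the codeword is fixed. So $K_j$ and the user's estimates are functions of $W_{R_{r_j}^c}$, and hence of $W_{R_{i'}^c}$. Let $\widetilde P$ set the coordinates in $K_j\cap T$ equal to these estimates, and let it be uniform on the other coordinates of $T$. On $E_j$ we have $\widetilde P=q^{|K_j\cap T|-|T|}$, which gives (b).

For (c), let $\widetilde P$ generate the coordinates $v_{r_j},\dots,v_1$ in this order, given $W_{R_{r_j}^c}$. At a coordinate in $K_j$ it uses the estimate. At any other coordinate it uses the true conditional law, chosen arbitrarily where that law is undefined. On $E_j$, the quantity $\log(\widetilde P/P)$ equals the sum in (c).

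For (d), take $\widetilde P=P(W_T\mid W_{(R'\cup T)^c})$.

\subsection{Proof of Claim~\ref{cl:mom}}
Let $\varphi(y)=y-(1-q^{-y})/\ln q\ge0$. If $\E q^{-D}\le1$, then $\E\varphi(D)\le\E D$.

For $z\le0$, the quantity $z-1+e^{-z}$ is at least $z^2/2$ and at least $|z|^3/6$. For $z\ge0$ it is at least $z^2/(2+z)$. Indeed, this last inequality is equivalent to $z-2+(2+z)e^{-z}\ge0$, whose left side vanishes at $0$ and is nondecreasing. Substituting $z=y\ln q$ and using $q\ge2$, we get
\[
y^2\le(3+\max\{y,0\})\varphi(y)\quad\text{for all }y,\qquad|y|^3\le13\varphi(y)\quad\text{for }y\le1 .
\]
This proves (a). It also proves (b), because $\delta\le1$ and $\E q^{-\delta}\le1$.

For (c), the same facts give
\[
\E[\delta^2;\delta<1-\zeta]\le4\E[\varphi(\delta);\delta<1-\zeta]\le4\Big(\E\delta-(1-\zeta)\pi+\frac\pi{\ln q}\Big).
\]
This suffices if $\pi=0$. It also suffices if $\ln q\ge8/\kappa$ and $\zeta\le\kappa/8$. For each of the finitely many remaining $q$, the condition $\pi>0$ implies that one symbol has probability at least $q^{-\zeta}$. As $\zeta\to0$, uniformly over such $P$, the left side of (c) tends to $0$, while $\E\delta$ and $\pi$ tend to $1$. The right side thus tends to $\kappa>0$, and (c) follows.

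\subsection{Proof of Claim~\ref{cl:poin}}
The case $i=m$ is trivial. Otherwise, obtain $R'$ from $R_i$ by exchanging a uniform element of $R_i$ with a uniform element of $R_i^c$. This is one step of the Bernoulli--Laplace chain, which is reversible and has spectral gap $m/(i(m-i))\ge1/i$~\cite{ds}. Hence
\[
\Var g(R_i)\le\frac i2\,\E\big(g(R_i)-g(R')\big)^2 .
\]
The pairs $(R_i,R_i\cap R')$ and $(R',R_i\cap R')$ are both distributed as $(R_i,R_{i-1})$. So the last expectation is at most $4\E(g(R_i)-g(R_{i-1}))^2$.

\subsection{Proof of Claim~\ref{cl:inc}}
Put $G=\rho_{i'}-\rho_i$, $\mu=\E[G\mid W]$, $X=|K_j\cap(R_{i'}\setminus R_i)|$ and $\bar x=t(i'-i)/r_j$. The variable $X$ is hypergeometric with mean $\bar x$ and variance at most $t$. By~\eqref{eq:succ} and the triangle inequality,
\begin{align*}
(1-\eps)\,\E(\bar x-\mu)_+&\le\E[(\bar x-\mu)_+;E_j]\\
&\le\E|\bar x-X|+\E[(X-G)_+;E_j]+\E|G-\mu| .
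\end{align*}
The first term on the right is at most $\sqrt t$. Integrating the tail bound in Claim~\ref{cl:chain}(b) shows that the second is at most $1/\ln2\le2\sqrt t$. By~\eqref{eq:var}, the third is at most $\sqrt{8id_i}+\sqrt{8i'd_{i'}}$. The claim follows because $\E\mu=f_{i'}-f_i$.

\subsection{Proof of Claim~\ref{cl:struct}}
In Steps 1--4, fix $j$ and write $r=r_j$, $b=b_j$ and $I=I_j$. We use the norm $\|X\|=\big((r/t)\,\E X^2\big)^{1/2}$.

\emph{Step 1: the means $d_i$ are nearly constant.}
By~\eqref{eq:area} and~\eqref{eq:near}, $id_i\le L=O(t)$ for all $i$. So the error term in Claim~\ref{cl:inc} is $O(\sqrt t)$. Let $r_{j-1}\le i<i'\le r$, and cut $[0,r_J]$ at $r_1,\dots,r_{J-1},i,i'$. The lower bounds of Claim~\ref{cl:inc} for these at most $J+2$ pieces add up to $t\Phi(S)-O(\sqrt t)$. The increments themselves add up to at most $L$. By~\eqref{eq:near}, each lower bound is therefore tight up to $O(\sqrt t)$:
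\[
f_{i'}-f_i=t(i'-i)/r+O(\sqrt t).
\]
Monotonicity gives $f_{i+b}-f_i\le bd_i\le f_i-f_{i-b}$. Hence
\begin{equation}\label{eq:flat}
d_i=\frac tr\big(1+O(t^{-9/20})\big)\qquad\text{uniformly for }i\in\widetilde I:=[r_{j-1}+b:r-b].
\end{equation}

\emph{Step 2: $\delta_v(R)$ hardly depends on $R$.}
First let $v\in R'\subseteq R$ be uniformly random, independent of $W$, with given sizes in $\widetilde I$. The difference $D=\delta_v(R')-\delta_v(R)$ satisfies $\E q^{-D}\le1$, as in the proof of Claim~\ref{cl:chain}(d). By~\eqref{eq:flat}, $\E D=O(t^{-9/20})\,t/r$. By Claim~\ref{cl:mom}(b), $\E|D|^3=O(t/r)$. Claim~\ref{cl:mom}(a) then gives
\[
\E D^2\le(3+t^{1/5})\,\E D+t^{-1/5}\,\E|D|^3,\qquad\text{so that}\quad\|D\|=O(t^{-1/10}).
\]

Next let $v$ be uniform. Given $v$, let $R$ and $R'$ be independent uniform sets containing $v$, with given sizes in $I$. We transform $R$ into $R'$ by nested moves. First add or remove uniformly chosen elements other than $v$, to reach the size of $R'$. Then repeat the following $\lceil r/b\rceil$ times. Remove $b$ uniformly chosen elements that are not in $R'$, or all of them if fewer remain, and then add equally many uniformly chosen missing elements of $R'$.

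All sizes stay in $\widetilde I$. The construction is independent of $W$ and invariant under permutations of $[m]$. So, given its two sizes, each move is distributed as the nested pair above. There are $O(t^{1/20})$ moves, and the triangle inequality gives $\|\delta_v(R)-\delta_v(R')\|=O(t^{-1/20})$.

Fix $i_0\in I$. Let $\bar\delta_v$ be the average of $\delta_v(R')$ over all $i_0$-sets $R'$ containing $v$. It is a function of $W$. By Jensen's inequality,
\begin{equation}\label{eq:stable}
\max_{i\in I}\|\delta_i-\bar\delta_{v_i}\|=o(1).
\end{equation}

\emph{Step 3: many $\bar\delta_v$ are close to one.}
Fix $\zeta\in(0,1/2)$. Let $V=\{v:\bar\delta_v\ge1-2\zeta/3\}$, and let $U$ be the number of $i\in I$ with $v_i\in V$. There are $t|I|/r+O_P(\sqrt t)$ indices $i\in I$ with $v_i\in K_j$. By Claim~\ref{cl:chain}(c), on $E_j$ all but $O_P(1)$ of them have $\delta_i\ge1-\zeta/3$. By~\eqref{eq:stable}, only $o_P(t)$ indices in $I$ have $|\delta_i-\bar\delta_{v_i}|>\zeta/3$. Thus
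\begin{equation}\label{eq:U}
U\ge t|I|/r-o_P(t)\quad\text{on }E_j .
\end{equation}

Given $W$, the variable $U$ has mean $|I||V|/m$, and its variance is at most its mean. Fix $\nu>0$, and consider any value of $W$ with $|V|\le(1-\nu)tm/r$. By Chebyshev's inequality and~\eqref{eq:succ}, the event that $E_j$ occurs and $U\le(1-\nu/2)t|I|/r$ has conditional probability at least $1-\eps-o(1)$. Since $|I|/r\to\alpha_j>0$, \eqref{eq:U} shows that such values of $W$ have total probability $o(1)$. Using~\eqref{eq:stable} again, we conclude that
\begin{equation}\label{eq:many}
|V|\ge(1-o_P(1))\frac{tm}r,\qquad\pi:=\Pr[\delta_{i_0}\ge1-\zeta]\ge(1-o(1))\frac tr .
\end{equation}

\emph{Step 4: the other $\bar\delta_v$ are close to zero.}
Fix $\kappa\in(0,1)$, and take $\zeta$ small enough for Claim~\ref{cl:mom}(c). Then
\[
0\le\E[\delta_{i_0}^2;\delta_{i_0}<1-\zeta]\le4(d_{i_0}-\pi)+\kappa\pi .
\]
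It follows that $\pi\le(1+\kappa)d_{i_0}$. Let $\chi$ be the indicator of $\{\delta_{i_0}\ge1-\zeta\}$. By~\eqref{eq:flat} and~\eqref{eq:many},
\begin{equation}\label{eq:chi}
\|\chi\|^2\le1+\kappa+o(1),\qquad\|\delta_{i_0}-\chi\|^2\le2\kappa+2\zeta^2+o(1).
\end{equation}

Define $F_j=\{v:\bar\delta_v>1/2\}$, which does not depend on $\kappa$ or $\zeta$. Since $\one_{F_j}(v)$ is a point of $\{0,1\}$ nearest to $\bar\delta_v$,
\[
\|\bar\delta_{v_{i_0}}-\one_{F_j}(v_{i_0})\|\le\|\bar\delta_{v_{i_0}}-\chi\|.
\]
As $\kappa$ and $\zeta$ can be arbitrarily small, \eqref{eq:stable} and~\eqref{eq:chi} show that the left side is $o(1)$. The law of $(W,v_i)$ does not depend on $i$, so~\eqref{eq:stable} now gives~\eqref{eq:struct} for this set $F_j$.

In turn, \eqref{eq:struct} and~\eqref{eq:chi} give $\limsup\|\one_{F_j}(v_{i_0})\|\le1$, that is, $\E|F_j|\le(1+o(1))tm/r$. On the other hand $F_j\supseteq V$, so~\eqref{eq:many} bounds $|F_j|$ from below in probability. These two bounds imply
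\begin{equation}\label{eq:size}
\E\big|\,|F_j|-tm/r_j\big|=o(tm/r_j).
\end{equation}

\emph{Step 5: the sets can be made nested.}
Let $j<J$, and let $v\in R'\subseteq R$ be uniformly random, with given sizes $|R'|\in I_j$ and $|R|\in I_{j+1}$. Condition on $v,R',R$ and $W_{R^c}$. Let $P$ be the posterior of $W_v$, and let $P'$ be its posterior after $W_{R\setminus R'}$ is also revealed. Then $\E P'=P$. For $\zeta\in(0,1/2)$ and any symbol $z$ with $P(z)\ge q^{-\zeta}$,
\[
\E\big[P'(z);P'(z)\le q^{-1/2}\big]\le\frac{\E[1-P'(z)]}{q^{1/2}-1}\le\frac{q^\zeta-1}{q^{1/2}-1}\,P(z)\le2\zeta P(z).
\]
The left side is the probability that $W_v=z$ and $\delta_v(R')\le1/2$. Summing over these $z$ and averaging gives
\[
\Pr[\delta_v(R)\ge1-\zeta,\ \delta_v(R')\le1/2]\le2\zeta\Pr[\delta_v(R)\ge1-\zeta]=O(\zeta t/r_{j+1}).
\]
The last step uses Claim~\ref{cl:mom}(b) and~\eqref{eq:flat}. Now apply~\eqref{eq:struct} for $j$ and for $j+1$, and then let $\zeta\to0$. We obtain $\E|F_{j+1}\setminus F_j|=o(tm/r_j)$.

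Finally, modify the sets in the order $j=J,\dots,1$. Replace $F_j$ by its union with the modified $F_{j+1}$. Then add or delete elements outside the latter set until the size is $\lfloor tm/r_j\rfloor$. By~\eqref{eq:size} and induction, the expected number of elements changed in $F_j$ is $o(tm/r_j)$. Such a change preserves~\eqref{eq:struct}, and the claim is proved.

\end{document}
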